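\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hV}{\widehat{V}_N}
\newcommand{\hmu}{\widehat{\mu}_N}
\newcommand{\Acl}{\widehat{A}_{\mathrm{cl}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xroa}{\mathcal{X}_{\mathrm{ROA}}}
\newcommand{\upQ}{\overline{\sigma}_Q}
\newcommand{\loQ}{\underline{\sigma}_Q}
\newcommand{\upR}{\overline{\sigma}_R}
\newcommand{\loR}{\underline{\sigma}_R}
\newcommand{\wone}{\omega_{N,(1)}}
\newcommand{\whalf}{\omega_{N,(\frac12)}}

\title{\LARGE \bf A Short Proof of the Performance Bound for Model Predictive Control of Uncertain Linear Systems}
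\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Shi, and De Schutter bounded the infinite-horizon cost of model predictive control (MPC) for an input-constrained linear system when the controller uses an inexact model. Their proof rests on a sensitivity analysis of quadratic programs. This paper gives a short, self-contained proof that needs only feasible inputs, the triangle inequality, and the Cauchy--Schwarz inequality. The bound holds on a sublevel set of the MPC value function, for a sufficiently long horizon and a sufficiently small modeling error. Two of the three error terms in the original comparison of value functions disappear, and a bound without an additive term follows from the same estimate. Besides a misprinted exponent, the original statement needs two corrections: a factor of two must be restored, and the local stabilizing feedback must be admissible along its whole trajectory. Two examples show that the statement is false if either correction is omitted.
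\end{abstract}

\section{Introduction}
Model predictive control (MPC) selects each input by optimizing a finite-horizon prediction. In practice the prediction comes from an estimated model, so the controller loses performance in two ways: it truncates the horizon, and it optimizes the wrong dynamics. A performance bound should account for both losses.

Relaxed dynamic programming (RDP) \cite{lincoln,gruene} accounts for the first loss. If the MPC value function decreases by a fixed fraction of the stage cost at every step, then it bounds the closed-loop cost. Under constraints, this decrease can be obtained on sublevel sets from a local controllability property \cite{boccia,koehler}. Liu, Shi, and De Schutter \cite[Theorem~1]{liu} included the second loss for linear systems with input constraints. Their proof uses fifteen lemmas and imports results from \cite{koehler} and \cite{daniel}. Much of it estimates the distance between the optimal inputs of the true and the estimated system.

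Later work treats nonlinear systems. In \cite{liu2}, the same authors again use the sensitivity of optimal inputs, and they obtain a bound without an additive term in the linear-quadratic case. Schimperna et al.\ \cite[Proposition~1]{schimperna} transfer cost controllability from a plant to its model by applying one input sequence to both. Moldenhauer et al.\ \cite{moldenhauer} avoid regularity assumptions on the optimal inputs and obtain bounds that are uniform in the horizon. They assume global cost controllability, and they reach the optimal cost of the plant through a second RDP argument with plant and model exchanged. These results have different hypotheses and constants from those of \cite{liu}.

\textit{Contributions}: We prove the theorem of \cite{liu} without comparing optimal inputs. Any input that is admissible for the true system is admissible for the model, so a single triangle inequality compares the two value functions. This removes the quadratic programs, their perturbed Hessians, and the sensitivity theorem of \cite{daniel}, and it improves the constants. We also derive both nominal estimates needed for RDP from one scalar inequality, so no result is imported. The bound holds on a sublevel set, under the horizon and mismatch conditions of Theorem~\ref{thm:main}. Taken literally, the statement in \cite{liu} is false. We prove it with the corrections listed in Remark~\ref{rem:corrections} and give counterexamples for the two substantive ones.

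The individual devices have precedents. Applying one input to two systems is the idea used in \cite{schimperna}, and the square root of the value function is used in, e.g., \cite{belgioioso}. Lemma~\ref{lem:tail} condenses the argument of \cite[Theorem~5]{koehler}. The shifted input in Proposition~\ref{prop:decrease} is that of \cite{liu}, and the final summation is that of \cite{gruene}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} introduce the setting. Section~\ref{sec:analysis} contains the entire proof, and Section~\ref{sec:examples} the counterexamples. The Appendix compares our constants with those of \cite{liu}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, which dominates the spectral norm. For symmetric $P\succ0$, the extreme eigenvalues are $\underline{\sigma}_P\le\overline{\sigma}_P$, their ratio is $r_P=\overline{\sigma}_P/\underline{\sigma}_P$, and $\|x\|_P^2=x^\top Px$. Empty sums are zero, and $0^0=1$.

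\subsection{System Description \& Definitions}
The true system is
\begin{equation}
x(t+1)=Ax(t)+Bu(t),\qquad u(t)\in\cU,
\label{eq:plant}
\end{equation}
with $x(t)\in\mathbb{R}^n$ and $\cU=\{u\in\mathbb{R}^m\mid F_uu\le\mathbf{1}\}$. An input sequence is \textit{admissible} if it takes values in $\cU$. The controller knows a stabilizable pair $(\hA,\hB)$ with
\[
\|A-\hA\|_{\mathrm F}\le\delta_A,\qquad \|B-\hB\|_{\mathrm F}\le\delta_B .
\]
As in \cite{liu}, a nonnegative function of $(\delta_A,\delta_B)$ is \textit{error-consistent} if it is non-decreasing in each argument and vanishes exactly at $(0,0)$.

The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with symmetric $Q,R\succ0$. We abbreviate
\[
a=\|\hA\|,\qquad b=\|\hB\|,\qquad c=r_Qa^2,
\]
so that $\|\hA y\|_Q^2\le c\|y\|_Q^2$ for all $y$. The square root of a finite sum of stage costs is a norm of the stacked states and inputs. Hence, by the triangle inequality,
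\begin{multline}
\Big[\sum_k l(x_k+e_k,u_k)\Big]^{\frac12}\\
\le\Big[\sum_k l(x_k,u_k)\Big]^{\frac12}+\Big[\upQ\sum_k\|e_k\|^2\Big]^{\frac12}.
\label{eq:triangle}
\end{multline}

\section{Problem Formulation}
\label{sec:problem}
Let $V_\infty(x)$ be the infimum of $\sum_{t\ge0}l(x(t),u(t))$ over the admissible inputs of \eqref{eq:plant} with $x(0)=x$, and let $\xroa=\{x\mid V_\infty(x)<\infty\}$. For a horizon $N\ge1$, the MPC controller solves
\begin{align*}
\hV(x)=\min_{u_0,\dots,u_N\in\cU}\ &\sum_{k=0}^N l(x_k,u_k)\\
\text{s.t. }\ &x_{k+1}=\hA x_k+\hB u_k,\quad x_0=x.
\end{align*}
The objective is a strictly convex quadratic function of the inputs, so the minimizer exists and is unique. It has $u_N=0$, and its first input is denoted by $\hmu(x)$. We seek a bound on
\[
J_\infty^{[\hmu]}(x)=\sum_{t=0}^\infty l\big(x(t),\hmu(x(t))\big),
\]
where $x(t)$ solves \eqref{eq:plant} with $u(t)=\hmu(x(t))$ and $x(0)=x$.

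Fix a gain $K$ such that $\Acl=\hA+\hB K$ has spectral radius below one. Fix also $\lambda_K\ge1$ and $\rho_K\in(0,1)$ with $\|\Acl^k\|^2\le\lambda_K^2\rho_K^k$ for all $k\ge0$.

\begin{assumption}
\label{ass:local}
The number $\varepsilon_K>0$ is such that $K\Acl^ky\in\cU$ for all $k\ge0$ whenever $\|y\|_Q^2\le\varepsilon_K$.
\end{assumption}

\begin{remark}[Choice of the local region]
\label{rem:radius}
Assumption~\ref{ass:local} does not restrict the system. With $f_i^\top$ the rows of $F_uK$, let $\overline{\varepsilon}_K=\min_i\|f_i\|_{Q^{-1}}^{-2}$. Then $Ky\in\cU$ on the ellipsoid $\|y\|_Q^2\le\overline{\varepsilon}_K$, so every finite positive $\varepsilon_K\le\overline{\varepsilon}_K/(r_Q\lambda_K^2)$ qualifies. If this ellipsoid is invariant under $\Acl$, then every finite positive $\varepsilon_K\le\overline{\varepsilon}_K$ qualifies.
\end{remark}

Finally, fix a bound $M>0$ on $\hV$ at the initial states of interest, and put $\cS=\{x\mid\hV(x)\le M\}$. The following constants are those of \cite[Lemma~2]{liu}:
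\begin{gather*}
\gamma=\Big(1+\frac{\upR\|K\|^2}{\loQ}\Big)\frac{r_Q\lambda_K^2}{1-\rho_K},\qquad \rho_\gamma=1-\frac1\gamma,\\
L=\max\Big\{\gamma,\frac{M}{\varepsilon_K}\Big\},\qquad
N_0=\Big\lceil\max\Big\{0,\frac{M}{\varepsilon_K}-\gamma\Big\}\Big\rceil .
\end{gather*}
Note that $\gamma>1$. We write $\tau_N=\gamma\rho_\gamma^{N-N_0}$.

\section{Theoretical Analysis}
\label{sec:analysis}
Section~\ref{sec:value} bounds $\hV$ in terms of $V_\infty$. Section~\ref{sec:closed} shows that $\hV$ decreases along the true closed loop and combines the two facts.

\subsection{Evaluation of the MPC value function}
\label{sec:value}
Let $\overline{u}=\sup_{u\in\cU}\|u\|^2$ and $\sigma=\min\{\loQ,\loR\}$, and define
\begin{align*}
g_k&=\big[(a+\delta_A)^k-a^k\big]^2\\
&\quad+\sum_{i=0}^{k-1}\big[(a+\delta_A)^i(b+\delta_B)-a^ib\big]^2,\\
E_N&=\upQ\sum_{k=1}^Ng_k\big(\|x\|^2+k\overline{u}\big),\qquad
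\theta_N^2=\frac{\upQ}{\sigma}\sum_{k=1}^Ng_k ,
\end{align*}
with $\theta_N\ge0$. Each $g_k$ is non-decreasing in $\delta_A$ and $\delta_B$ and vanishes at $(0,0)$, and $g_1=\delta_A^2+\delta_B^2$. Thus $\theta_N$ is error-consistent, and so is $E_N$ for fixed $x$ when $\cU$ is bounded.

\begin{proposition}
\label{prop:value}
For every $x\in\xroa$,
\begin{equation}
\hV(x)\le(1+\alpha_N)V_\infty(x)+\beta_N
\label{eq:value}
\end{equation}
holds with either of the following pairs:
\begin{enumerate}
\item[(i)] $\alpha_N=p\sqrt{E_N}$ and $\beta_N=p^{-1}\sqrt{E_N}+E_N$, for any $p>0$, provided that $\cU$ is bounded;
\item[(ii)] $\alpha_N=2\theta_N+\theta_N^2$ and $\beta_N=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take an admissible input $(u_k)$ whose infinite-horizon cost $J$ on the true system, starting from $x$, is finite. Apply it to the model as well. At time $k$, the model state minus the true state is
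\[
e_k=(\hA^k-A^k)x+\sum_{i=0}^{k-1}(\hA^i\hB-A^iB)u_{k-1-i}.
\]
Substituting $A=\hA+(A-\hA)$ and $B=\hB+(B-\hB)$ and expanding the products gives
\begin{align*}
\|A^k-\hA^k\|&\le(a+\delta_A)^k-a^k,\\
\|A^iB-\hA^i\hB\|&\le(a+\delta_A)^i(b+\delta_B)-a^ib.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\|e_k\|^2\le g_k\Big(\|x\|^2+\sum_{i=0}^{k-1}\|u_i\|^2\Big).
\]
The last factor is at most $\|x\|^2+k\overline{u}$, and it is also at most $J/\sigma$. Since $u_0,\dots,u_N$ is feasible for the MPC problem, \eqref{eq:triangle} yields
\[
\sqrt{\hV(x)}\le\sqrt J+\sqrt{E_N},\qquad \sqrt{\hV(x)}\le(1+\theta_N)\sqrt J ,
\]
the first for bounded $\cU$. Square both inequalities, use $2\sqrt J\le pJ+p^{-1}$ in the first, and let $J$ tend to its infimum $V_\infty(x)$.
\end{proof}

\subsection{Closed-loop Stability and Performance Analysis}
\label{sec:closed}
In this subsection, $(x_k,u_k)_{k=0}^N$ is the optimal MPC prediction from $x$, and
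\[
T_k=\sum_{i=k}^Nl(x_i,u_i),\qquad T_{N+1}=0 .
\]
In particular, $T_0=\hV(x)$ and $T_N=\|x_N\|_Q^2$.

\begin{lemma}
\label{lem:tail}
Let Assumption~\ref{ass:local} hold, $N\ge N_0$, and $x\in\cS$. Then $T_0\le L\|x\|_Q^2$ and $T_N\le\tau_N\|x\|_Q^2$.
\end{lemma}

\begin{proof}
Both claims follow from
\begin{equation}
\min\{T_k,\gamma\varepsilon_K\}\le\gamma\|x_k\|_Q^2\le\gamma(T_k-T_{k+1}),
\label{eq:key}
\end{equation}
for $0\le k\le N$. The second inequality is immediate, and so is the first if $\|x_k\|_Q^2>\varepsilon_K$. Otherwise, the feedback $K$ is admissible from $x_k$ onward, and optimality of the tail gives
\[
T_k\le\Big(1+\frac{\upR\|K\|^2}{\loQ}\Big)\sum_{j\ge0}\|\Acl^jx_k\|_Q^2\le\gamma\|x_k\|_Q^2 .
\]

Since $\gamma\le L$ and $T_0\le L\varepsilon_K$, we have $(\gamma/L)T_0\le\min\{T_0,\gamma\varepsilon_K\}\le\gamma\|x\|_Q^2$. This is the first claim.

By \eqref{eq:key}, $T_k$ drops by at least $\varepsilon_K$ per step while it exceeds $\gamma\varepsilon_K$. As $T_0\le(\gamma+N_0)\varepsilon_K$, it follows that $T_{N_0}\le\min\{T_0,\gamma\varepsilon_K\}\le\gamma\|x\|_Q^2$. For $k\ge N_0$, the minimum in \eqref{eq:key} equals $T_k$, so $T_{k+1}\le\rho_\gamma T_k$. This gives the second claim.
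\end{proof}

With $G_N=\sum_{k=0}^{N-2}a^{2k}$ and $h=\delta_A^2/\loQ+\delta_B^2/\loR$, define
\begin{align}
\wone&=\upQ\big[G_N+(1+c)a^{2(N-1)}\big],\notag\\
\whalf&=\sqrt{\upQ}\Big[\sqrt{(L-1)G_N}+(1+c)a^{N-1}\sqrt{\tau_N}\Big],\label{eq:omega}\\
\xi_N&=\wone h+2\whalf\sqrt h,\qquad \eta_N=c\,\tau_N .\notag
\end{align}
Since $\wone>0$, the function $\xi_N$ is error-consistent.

\begin{proposition}
\label{prop:decrease}
Let Assumption~\ref{ass:local} hold, $N\ge N_0$, and $x\in\cS$. Then $x^+=Ax+B\hmu(x)$ satisfies
\begin{equation}
\hV(x^+)\le\hV(x)-(1-\xi_N-\eta_N)\,l(x,\hmu(x)).
\label{eq:decrease}
\end{equation}
\end{proposition}

\begin{proof}
Put $\ell=l(x,u_0)$ and $w=x^+-x_1$. By the Cauchy--Schwarz inequality,
\[
\|w\|^2\le(\delta_A\|x\|+\delta_B\|u_0\|)^2\le h\ell .
\]
Apply the admissible input $(u_1,\dots,u_{N-1},0,0)$ to the model, starting from $x^+$. The states are $y_k=x_{k+1}+\hA^kw$ for $k\le N-1$, and $y_N=\hA y_{N-1}$. The last two stages therefore cost at most $(1+c)\|y_{N-1}\|_Q^2$. Use \eqref{eq:triangle} once for the stages $0,\dots,N-2$ and once for $y_{N-1}$. With $s=\sqrt{\upQ h\ell}$, this gives
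\begin{align*}
\hV(x^+)&\le\big(\sqrt{T_1-T_N}+\sqrt{G_N}\,s\big)^2\\
&\quad+(1+c)\big(\sqrt{T_N}+a^{N-1}s\big)^2\\
&=T_1+cT_N+\wone h\ell\\
&\quad+2s\Big[\sqrt{(T_1-T_N)G_N}+(1+c)a^{N-1}\sqrt{T_N}\Big].
\end{align*}
By Lemma~\ref{lem:tail}, $T_1=\hV(x)-\ell\le(L-1)\ell$ and $T_N\le\tau_N\ell$. Hence $cT_N\le\eta_N\ell$, and the last line is at most $2\whalf\sqrt h\,\ell$. This proves \eqref{eq:decrease}.
\end{proof}

\begin{corollary}
\label{cor:stability}
Let Assumption~\ref{ass:local} hold, $N\ge N_0$, and $\epsilon:=1-\xi_N-\eta_N>0$. Then $\cS$ is invariant for the true closed loop, and for $x(0)\in\cS$,
\[
\|x(t)\|_Q^2\le L(1-\epsilon/L)^t\|x(0)\|_Q^2 .
\]
\end{corollary}

\begin{proof}
For $x\in\cS$, \eqref{eq:decrease} and Lemma~\ref{lem:tail} give $\hV(x^+)\le(1-\epsilon/L)\hV(x)$, so $x^+\in\cS$. Iterate, and use $\|x\|_Q^2\le\hV(x)\le L\|x\|_Q^2$ on $\cS$.
\end{proof}

The condition $\xi_N+\eta_N<1$ holds exactly when the horizon is long enough that $\eta_N<1$ and the mismatch is small enough that
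\[
\sqrt h<\frac{\big[\whalf^2+\wone(1-\eta_N)\big]^{\frac12}-\whalf}{\wone}.
\]

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:local} hold, $N\ge N_0$, and $\xi_N+\eta_N<1$. Let $(\alpha_N,\beta_N)$ be either pair of Proposition~\ref{prop:value}. Then every $x\in\xroa$ with $\hV(x)\le M$ satisfies
\begin{equation}
J_\infty^{[\hmu]}(x)\le\frac{1+\alpha_N}{1-\xi_N-\eta_N}V_\infty(x)+\frac{\beta_N}{1-\xi_N-\eta_N}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:stability}, the closed loop stays in $\cS$, so \eqref{eq:decrease} holds at every time. Summing it and using $\hV\ge0$ gives $(1-\xi_N-\eta_N)J_\infty^{[\hmu]}(x)\le\hV(x)$. Now apply \eqref{eq:value}.
\end{proof}

Pair (i) is no larger than the explicit pair derived in \cite{liu} (see the Appendix). Like that pair, it depends on $x$ and needs a bounded $\cU$. Pair (ii) has neither restriction, so it also provides constants that are uniform in $x$, as \cite[Proposition~1]{liu} asserts. None of the constants involves $A$ or $B$, and with an exact model \eqref{eq:main} reduces to $J_\infty^{[\hmu]}(x)\le V_\infty(x)/(1-\eta_N)$.

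\begin{remark}[Corrections to the original statement]
\label{rem:corrections}
The conditions $\hV(x)\le M$, $N\ge N_0$, and $\xi_N+\eta_N<1$ come from Lemma~2 and Proposition~2 of \cite{liu}. Theorem~\ref{thm:main} departs from the printed statement in three places.
\begin{enumerate}
\item The second summand of \eqref{eq:omega} carries a factor $\frac12$ in \cite{liu}. It arises because the factor $2$ of a cross term is dropped in Appendix~D there. With the factor $\frac12$, the theorem is false for $N=1$ (Section~\ref{sec:ex1}). We do not decide whether it could be kept for $N\ge2$.
\item In \cite{liu}, $\varepsilon_K$ is taken to be $\overline{\varepsilon}_K$, which makes only the first feedback input admissible. The proof there needs all of them, as in Assumption~\ref{ass:local}. Without this, the theorem is false (Section~\ref{sec:ex2}).
\item The last summand of $\beta_N$ is printed in \cite{liu} as $\sqrt{E_N}$, whereas the derivation in Appendix~C there gives $E_N$. We read this as a misprint. When $E_N\le1$, our bound also implies the one with the printed $\beta_N$.
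\end{enumerate}
\end{remark}

\section{Numerical Examples}
\label{sec:examples}
Each example omits one of the first two corrections and keeps the other. In both, the true and estimated pairs are stabilizable, $\cU$ is bounded, and $V_\infty(x)<\infty$. The right-hand side of \eqref{eq:main} is thus finite, also with the $\alpha_N$ and $\beta_N$ of \cite{liu}, but the closed-loop cost is infinite.

\subsection{The factor of two}
\label{sec:ex1}
Take $N=1$, $Q=R=1$, $\cU=[-1,1]$, $x=1$, and
\[
A=1,\quad B=0.1,\quad \hA=0.1,\quad \hB=0,
\]
with $\delta_A=0.9$ and $\delta_B=0.1$. Choose $K=0.1$, $\lambda_K=1$, $\rho_K=0.01$, and $\varepsilon_K=\overline{\varepsilon}_K=100$, which satisfies Assumption~\ref{ass:local}. With $M=\widehat V_1(1)=1.01$, we get
\[
\gamma=\tfrac{101}{99},\quad N_0=0,\quad \tau_1=\tfrac{2}{99},\quad G_1=0,\quad h=0.82 .
\]
If the factor $\frac12$ is inserted in \eqref{eq:omega}, then
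\[
\xi_1+\eta_1=1.01\Big(0.82+\sqrt{\tfrac{1.64}{99}}\Big)+\tfrac{0.02}{99}<0.96 .
\]
Since $\hB=0$, the controller always returns zero. The true state stays at $1$, and the closed-loop cost is infinite. However, ten steps with $u=-1$ bring the true state to the origin, so $V_\infty(1)<\infty$.

\subsection{Admissibility of the local feedback}
\label{sec:ex2}
Take $Q=R=\hB=I_2$, $\cU=[-1,1]\times[-20,20]$, $x=(1,0)$, and
\[
A=\hA=\begin{bmatrix}2&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}1&\delta\\0&1\end{bmatrix},\quad
K=\begin{bmatrix}0&\frac12\\-8&-2\end{bmatrix},
\]
with $\delta_A=0$ and $\delta_B=\delta\in(0,1)$. Here $\Acl^2=0$ and $\overline{\varepsilon}_K=\min\{4,400/68\}=4$. Suppose that we set $\varepsilon_K=4$.

The input $(-1,0)$ holds the model at $x$ with stage cost $2$, so we may take $M=2(N+1)$. Since $\gamma>1$, this gives $N_0\le(N+1)/2\le N$. Hence $\eta_N\le4\gamma\rho_\gamma^{(N-1)/2}\to0$ as $N\to\infty$. Fix $N$ with $\eta_N<1$, and then choose $\delta$ so small that $\xi_N+\eta_N<1$.

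The MPC problem splits into two scalar problems. In the second, the initial state is zero, and so is the optimal input. In the first, every admissible prediction stays in $[1,\infty)$. If $v\in[-1,1]$ is the first input, the terms $v^2+(2+v)^2$ increase with $v$, and the later terms do not decrease with $v$. Therefore $\hmu(x)=(-1,0)$. The true state also stays at $x$, and the closed-loop cost is infinite.

On the other hand, the input $(-1,-1)$ moves the true state to $(1-\delta,-1)$. From then on, apply $(-\min\{1,2z\},0)$, where $z$ is the first coordinate. The second coordinate vanishes after one step. The first follows $z\mapsto\max\{2z-1,0\}$ and reaches zero in finitely many steps. Thus $V_\infty(x)<\infty$.

\section{Conclusions}
The performance bound of \cite{liu}, with the corrections in Remark~\ref{rem:corrections}, follows from testing the MPC problem with three feasible inputs: a near-optimal input of the true system, the local linear feedback, and the shifted MPC input. No information about how optimal inputs depend on the model is required. The constants can still grow exponentially with the horizon. A natural next step is to combine this argument with the horizon-uniform estimates of \cite{moldenhauer}.

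\begin{thebibliography}{10}
\bibitem{lincoln} B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp.~1249--1260, 2006.
\bibitem{gruene} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp.~2100--2111, 2008.
\bibitem{boccia} A.~Boccia, L.~Gr\"une, and K.~Worthmann, ``Stability and feasibility of state constrained MPC without stabilizing terminal constraints,'' \emph{Systems \& Control Letters}, vol.~72, pp.~14--21, 2014.
\bibitem{koehler} J.~K\"ohler and F.~Allg\"ower, ``Stability and performance in MPC using a finite-tail cost,'' \emph{IFAC-PapersOnLine}, vol.~54, no.~6, pp.~166--171, 2021.
\bibitem{liu} C.~Liu, S.~Shi, and B.~De~Schutter, ``Stability and performance analysis of model predictive control of uncertain linear systems,'' arXiv:2405.15552, 2024.
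\bibitem{daniel} J.~W. Daniel, ``Stability of the solution of definite quadratic programs,'' \emph{Mathematical Programming}, vol.~5, pp.~41--53, 1973.
\bibitem{liu2} C.~Liu, S.~Shi, and B.~De~Schutter, ``Certainty-equivalence model predictive control: Stability, performance, and beyond,'' \emph{IEEE Trans. Autom. Control}, vol.~71, no.~7, pp.~4649--4664, 2026.
\bibitem{schimperna} I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold, and L.~Magni, ``Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework,'' arXiv:2505.05951, 2025.
\bibitem{moldenhauer} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521, 2026.
\bibitem{belgioioso} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, N.~Pelzmann, J.~Lygeros, and F.~D\"orfler, ``Stability and robustness of distributed suboptimal model predictive control,'' arXiv:2211.07341, 2022.
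\end{thebibliography}

\appendix
\subsection{Comparison with the original constants}
Appendix~C of \cite{liu} uses three nonnegative error terms, which we write as $E_\psi$, $E_u$, and $E_{\psi,u}$. The identity
\begin{multline*}
(b+\delta_B)\big[(a+\delta_A)^i-a^i\big]+\delta_Ba^i\\
=(a+\delta_A)^i(b+\delta_B)-a^ib
\end{multline*}
shows that $E_\psi$ equals our $E_N$. The other two terms come from the distance between the optimal inputs. For positive $p_i,q_i$ with $p_iq_i=1$, the constants derived there are
\begin{align*}
\alpha_N^{\mathrm{orig}}&=\max\Big\{p_1E_\psi^{\frac12}+p_3E_{\psi,u}^{\frac12}+p_1p_3(E_\psi E_{\psi,u})^{\frac12},\ p_2E_u^{\frac12}\Big\},\\
\beta_N^{\mathrm{orig}}&=\big(1+p_1E_\psi^{\frac12}\big)\big(q_3E_{\psi,u}^{\frac12}+E_{\psi,u}\big)\\
&\quad+q_2E_u^{\frac12}+E_u+q_1E_\psi^{\frac12}+E_\psi ,
\end{align*}
with the last exponent corrected as in Remark~\ref{rem:corrections}. Setting $E_u=E_{\psi,u}=0$ gives pair (i) of Proposition~\ref{prop:value} with $p=p_1$. Hence $\alpha_N\le\alpha_N^{\mathrm{orig}}$ and $\beta_N\le\beta_N^{\mathrm{orig}}$ for every choice of the parameters. The constants $\eta_N$, $h$, and $\wone$ coincide with those in \cite{liu}, and so do $\whalf$ and $\xi_N$ once the factor of two is restored. Theorem~\ref{thm:main} therefore implies the corrected form of \cite[Theorem~1]{liu} with its explicit constants.

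\end{document}
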